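# After early stopping, $m$ fresh calibration points are worth $m^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a model is chosen among $T$ candidates using $k$ hold-out points, by early stopping or any other rule, and $m$ fresh points remain for conformal calibration. Calibrating on the fresh points gives the nominal coverage on average, but the coverage actually delivered fluctuates by $m^{-1/2}$. Reusing the hold-out points is more stable, but biased by up to $\sqrt{\log T/k}$. This paper shows that both defects can be avoided at once, for every distribution and every selection rule. With $n=k+m$ and $\log T=n^{o(1)}$, one threshold for the selected model achieves marginal coverage in $[1-\alpha,1-\alpha+n^{-A}]$, for any fixed $A$, with fluctuations $n^{o(1)}(1/m+1/\sqrt k)$. A matching lower bound holds already for two candidates. Thus about $\sqrt k$ fresh points are sufficient, and in general necessary, to calibrate as if all the data were fresh. The same law governs the winner's curse in performance evaluation, for which we give an explicit estimator that is optimal up to logarithms.

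## 1 Introduction

Early stopping trains a network for many epochs and keeps the checkpoint that performs best on hold-out data. Conformal inference [1] then turns that model into prediction sets with guaranteed coverage. Because the hold-out points influenced the choice of model, the usual pipeline sets aside another sample for calibration. This sample must be fairly large: with $m$ points, the coverage of the resulting predictor varies by about $m^{-1/2}$ from one calibration set to another [2].

Liang, Zhou and Sesia [3] asked whether the extra sample is necessary. Their *conformalized early stopping* (CES) avoids it by repeating the choice of checkpoint for every test point and every hypothesized label. They also studied the simpler option of calibrating the one early-stopped model on the data that selected it. That option is biased, and worst-case corrections made it too conservative in their experiments. A basic question remains: how much fresh data is needed to calibrate the selected model as accurately as if all the hold-out data were fresh?

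This paper answers that question up to subpolynomial factors. The amount needed is the square root of the hold-out size. More generally, $m$ fresh points combined with $k$ used points are worth $\min\{m^2,k\}$ fresh points. Nothing is assumed about the models, the loss, or the stability of the selection rule, and the selected model is left unchanged.

Section 2 develops the methods, first for performance evaluation and then for conformal calibration. Section 3 shows that their rates are optimal. Section 4 discusses limitations. All proofs are in the Appendix.

### Related Work

Yang and Kuchibhotla [4] bound the coverage lost by reusing hold-out data by $O(\sqrt{\log T/k})$; see [3, 5] for refinements and extensions. CES and the methods of Liang, Zhu and Barber [6] are valid without fresh data. They involve the test point in the selection step, so they do not reduce to one model with one threshold. Hegazy et al. [7] obtain validity by making the selection stable and adjusting the nominal level.

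Removing selection bias is also a classical estimation problem. Cohen and Sackrowitz [8] combine used and fresh Gaussian data to estimate a selected mean, and data carving [9] extends this idea to testing. Tibshirani and Tibshirani [10] correct the minimum validation error. Guan [11] obtains bias $o(k^{-1/2})$ for validation-error minimization under regularity conditions. We know of no earlier distribution-free result for arbitrary selection rules that combines negligible bias with an error below $m^{-1/2}$.

Several of our tools have well-known origins. The explicit estimator extrapolates in the manner of the generalized jackknife [12]. The existence proof uses the duality between estimators and pairs of priors, as in [13]. Its main step is a new discrete analogue of the Landau–Kolmogorov and Gagliardo–Nirenberg inequalities [14], proved with a special convex function in the style of Burkholder [15]. That step uses the standard replacement of a maximum by an $\ell_p$ norm with logarithmic $p$. The lower bound uses Shamir's secret sharing [16]; cryptographic constructions play a related role in adaptive data analysis [17].

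## 2 Methods

### 2.1 Calibration after Model Selection

We condition on the training data, so that $T$ candidate models are fixed. Candidate $t$ has a nonconformity score $S_t:\mathcal Z\to\mathbb R$. Let $Z_1,\dots,Z_{n+1}$ be i.i.d. from an unknown distribution $P$, where $n=k+m$ and $Z_{n+1}$ is the test point. Write $Pf=\mathbb E f(Z_1)$ and $\hat P_jf=j^{-1}\sum_{i\le j}f(Z_i)$.

A known rule selects $\hat t=\hat t(Z_1,\dots,Z_k)\in[T]$. Standard early stopping minimizes the hold-out loss, but any measurable rule is allowed. The other $m$ observations are *fresh*.

A calibrator computes a possibly randomized threshold $\hat q$ from $Z_1,\dots,Z_n$. For $Z=(X,Y)$, it outputs the set $\{y:S_{\hat t}(X_{n+1},y)\le\hat q\}$. This covers classification, regression and quantile regression, and outlier detection is analogous. The *realized coverage* is
$$\hat c=\mathbb P\left[S_{\hat t}(Z_{n+1})\le\hat q\mid Z_1,\dots,Z_n,\hat q\right],$$
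and the marginal coverage is $\mathbb E\hat c$. We want $\mathbb E\hat c$ to match $1-\alpha$ and $\hat c$ to be concentrated.

**Assumption 1.** Each $S_t(Z_1)$ has a continuous distribution. The rule $\hat t$ reads each observation through a fixed map $\chi$ into a countable set.

The first condition is the usual random tie-breaking. The second holds for any rule that runs on a computer. It serves only to avoid questions of measurability, and no bound depends on $\chi$. Throughout, $C$ denotes a sufficiently large constant, which may change between occurrences.

### 2.2 The Limitations of Splitting and of Reuse

The two standard calibrators fail in complementary ways. The table compares them with ours, for fixed $\alpha$ and $A$, $m\le k$, and $\log T=n^{o(1)}$.

| Calibrator | $\mathbb E\hat c-(1-\alpha)$ | Typical size of $\hat c-(1-\alpha)$ |
|---|---|---|
| Fresh points only, randomized [1, 2] | $0$ | $m^{-1/2}$ |
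| Reuse with worst-case correction [3, 4] | up to order $\sqrt{\log T/k}$ | $\sqrt{\log T/k}$ |
| Theorem 3 | between $0$ and $n^{-A}$ | $n^{o(1)}(1/m+1/\sqrt k)$ |

The two kinds of error are not interchangeable. Fluctuations average out over independent deployments, whereas bias does not.

### 2.3 Preview of the Main Idea

Consider a binary performance measure $f_t$. The selection bias reflects how the probability of choosing $t$ responds to the number of hold-out points with $f_t=1$. This response can be measured by rerunning the rule on other subsets of $k$ points.

Leaving out $m$ points at random moves the count by about $\sqrt m$ from its mean. Leaving out $m$ points *chosen because they have $f_t=1$* moves it by order $m$. The second experiment has a much longer lever, and this is the source of the rate $1/m$. When $m\le\sqrt k$, the modified sample still looks typical, because the count has a natural spread of order $\sqrt k$.

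### 2.4 Removing the Winner's Curse

Let $f_1,\dots,f_T:\mathcal Z\to[0,1]$ be arbitrary performance measures. The following algorithm estimates $Pf_{\hat t}$, the true performance of the selected model.

**Algorithm 1: Debiasing by targeted deletion**

1. Given $\epsilon\in(0,1/4]$, set $\ell=\log(3T)$, $L=\lceil\log_2(6/\epsilon)\rceil$ and $s=\lfloor L^{-2}\min\{m,\sqrt{k/\ell}/24\}\rfloor$. If $s=0$, output $f_{\hat t}(Z_{k+1})$.
2. Draw marks $B_{t,i}\sim\mathrm{Bernoulli}(1/4+f_t(Z_i)/2)$, independently given the data. Put $\hat p_t=k^{-1}\sum_{i\le k}B_{t,i}$ and $V_0=\hat p_{\hat t}\mathbf 1[\hat p_{\hat t}\ge1/8]$.
3. For each $a\in\{s,4s,\dots,L^2s\}$ and $t\in[T]$, let $j=\sum_{i\le k+a}B_{t,i}-a$. If $j\ge k/8$, take the first $k+a$ points and delete $a$ of those with $B_{t,i}=1$, chosen at random. Shuffle the rest and rerun the rule. If it selects $t$, set
$$V_{t,a}=(j/k)^{1-a}\prod_{i=1}^a\frac{j+i}{k+i}.$$
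In all other cases set $V_{t,a}=0$. Let $V_a=\sum_tV_{t,a}$.
4. Let $\lambda_i=\prod_{0\le l\le L,\,l\ne i}(s^{-1}-l^2)/(i^2-l^2)$. Output
$$\hat\mu=2\Big[\hat p_{\hat t}+\sum_{i=1}^L\lambda_i(V_{si^2}-V_0)\Big]-\frac12.$$

**Theorem 1.** *For every selection rule, every $P$ and every $m\ge1$, the output of Algorithm 1 satisfies*
$$\left|\mathbb E[\hat\mu-Pf_{\hat t}]\right|\le\epsilon,\qquad \mathbb E\left|\hat\mu-Pf_{\hat t}\right|\le C\log^2(1/\epsilon)\left(\frac1m+\sqrt{\frac{\log(3T)}k}\right).$$

### 2.5 Corrections That Are Always Small

Algorithm 1 is not enough for calibration. Its correction is small on average, but a rare sample can activate many of the terms $V_{t,a}$ at once. A coverage level cannot be shifted outside $[0,1]$, and clipping the correction would bring back bias.

Our main technical result says that the correction can be made small on *every* sample. Define
$$G(T,\epsilon)=\ell^{\,C}\exp\left(C\sqrt{\log(1/\epsilon)\log\ell}\right),\qquad \ell=\log(T/\epsilon).$$
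If $\epsilon=n^{-A}$ and $\log T=n^{o(1)}$, then $G(T,\epsilon)=n^{o(1)}$.

**Theorem 2.** *Let $\mathcal Z$ be countable, $1\le m\le k$ and $0<\epsilon\le1/(4n)$. Let $\mathcal F$ be a finite class of functions $\mathcal Z\to[0,1]$. Consider any data-dependent combination*
$$\hat f=\sum_{f\in\mathcal F}a_f(Z_1,\dots,Z_k)\,f,\qquad \sum_f|a_f|\le1.$$
*There is a statistic $\hat b=\hat b(Z_1,\dots,Z_n)$, not depending on $P$, such that*
$$|\hat b|\le G(|\mathcal F|,\epsilon)\left(\frac1m+\frac1{\sqrt k}\right)\quad\text{surely},$$
*and $\left|\mathbb E\hat b-\mathbb E[(P-\hat P_k)\hat f]\right|\le\epsilon$ for every $P$.*

### 2.6 Conformal Calibration

The calibrator brackets the target quantile between two nearby thresholds and chooses between them at random. Theorem 2 is used to adjust the probability of that choice. The adjustment depends on the data, so it creates a smaller bias of its own, which is removed in the next round.

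**Algorithm 2: Calibration of the selected model**

1. Set $\tau=1-\alpha+\epsilon/2$, $J=\lceil\log_2(4/\epsilon)\rceil$, $s=\lfloor m/(2J)\rfloor$, $k_j=k+js$ and $m_0=\lceil m/2\rceil$.
2. For each $t$, sort the scores of the last $m_0$ points as $q_{t,1}\le\dots\le q_{t,m_0}$. Add $q_{t,0}=-\infty$ and $q_{t,m_0+1}=\infty$. Let $\mathcal F$ consist of the functions $f_{t,l}=\mathbf 1[S_t\le q_{t,l}]$.
3. Set $\sigma=G(|\mathcal F|,\epsilon/8)(1/s+1/\sqrt k)$ and $\delta=4\sigma$. If $s=0$ or $\delta>\min\{\alpha/2,1-\alpha\}$, output $\infty$ with probability $1-\alpha$ and $-\infty$ otherwise.
4. Let $l^-$ be the largest $l$ with $\hat P_kf_{\hat t,l}\le\tau-\delta$, and $l^+$ the smallest with $\hat P_kf_{\hat t,l}\ge\tau+\delta$. Put $f^\pm=f_{\hat t,l^\pm}$ and $g=f^+-f^-$.
5. Set $\omega_0=(\tau-\hat P_kf^-)/\hat P_kg$ and $\phi_0=f^-+\omega_0g$.
6. For $j=0,\dots,J-1$, apply Theorem 2 to $2^j\phi_j$, with sample sizes $(k_j,s)$ and tolerance $\epsilon/8$. Let $\hat b_j$ be the resulting statistic times $2^{-j}$. Set $\omega_{j+1}=-\hat b_j/\hat P_{k_{j+1}}g$ and $\phi_{j+1}=\omega_{j+1}g$.
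7. Output $\hat q=q_{\hat t,l^+}$ with probability $\omega=\sum_{j=0}^J\omega_j$, and $\hat q=q_{\hat t,l^-}$ otherwise.

**Theorem 3.** *Suppose Assumption 1 holds, $1\le m\le k$ and $0<\epsilon\le\alpha/(4n)$. For every selection rule and every $P$, Algorithm 2 is well defined and*
$$1-\alpha\le\mathbb P\left[S_{\hat t}(Z_{n+1})\le\hat q\right]\le1-\alpha+\epsilon.$$
*Moreover, with probability at least $1-\epsilon$,*
$$|\hat c-(1-\alpha)|\le G(T,\epsilon)\left(\frac1m+\frac1{\sqrt k}\right),$$
*where the constant in $G$ may now depend on $\alpha$.*

Taking $m=\lceil\sqrt k\rceil$ withholds only a fraction $n^{-1/2}$ of the data from early stopping. The coverage is then valid in finite samples, is exact to any polynomial order, and has fluctuations $n^{-1/2+o(1)}$. Ordinary splitting with the same $m$ has fluctuations of order $n^{-1/4}$.

### 2.7 Computational Cost

Algorithm 1 reruns the selection rule at most $TL$ times. For standard early stopping, this requires only the table of per-example losses and no retraining.

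The statistic in Theorem 2 is obtained by duality. For finite $\mathcal Z$ it solves a linear feasibility problem of exponential size, and we do not know how to compute it efficiently. Theorem 3 therefore establishes what is statistically possible; it is not a practical procedure. Once the threshold is fixed, prediction needs only the selected model.

## 3 Optimality

**Theorem 4.** *Fix $\alpha\in(0,1)$. There are constants $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $0\le m\le k$. There exist two candidates, a selection rule and a finite family $\mathcal P$ of distributions, satisfying Assumption 1, for which every calibrator with*
$$\max_{P\in\mathcal P}\left|\mathbb E\hat c-(1-\alpha)\right|\le\frac{c(m+1)}k$$
*must have*
$$\max_{P\in\mathcal P}\mathbb E\left|\hat c-(1-\alpha)\right|\ge c\left(\frac1{m+1}+\frac1{\sqrt k}\right).$$
*For suitable performance measures, the same holds for every estimator $\hat\mu$, with $Pf_{\hat t}-\hat\mu$ in place of $\hat c-(1-\alpha)$.*

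Hence Theorem 1 is optimal up to logarithms, and Theorem 3 is optimal up to $G$. The case $m=0$ shows that conformal inference after arbitrary selection is not entirely free. Without fresh data, marginal accuracy $c/k$ can force the realized coverage to fluctuate by a constant. CES is outside the scope of this bound, because its model changes with the test point.

## 4 Discussion

Reusing hold-out data and calibrating on fresh data are usually treated as alternatives. The results here show that a small fresh sample can instead remove the bias of a large used one, with an error that falls as $1/m$.

The guarantees have limits. They assume i.i.d. data rather than exchangeability, and they average over the selection rather than conditioning on $\hat t$. The gain over uncorrected reuse is in bias, not in the size of a single run's error. The constants are large, and we make no claim of an advantage at moderate sample sizes.

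Three questions remain open. The first is whether $G$ can be replaced by a polylogarithmic factor. The second is whether a bounded correction can be computed efficiently. The third is whether minimizers of an additive loss need any fresh data, since the rule in Theorem 4 is designed to be adversarial.

## Appendix: Mathematical Proofs

### A1 Proof of Theorem 1

If $s=0$, the output is unbiased and its error is at most $1$, which is within the stated bound. Assume $s\ge1$ and put $\bar a=sL^2$. Let $p_t=1/4+Pf_t/2$, $p=p_{\hat t}$, $\hat p=\hat p_{\hat t}$ and $\xi=\max_t|\hat p_t-p_t|$.

Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi}\le2Te^{\lambda^2/(8k)}$. Taking $\lambda=\sqrt{k\ell}$ and applying Jensen's inequality,
$$\mathbb Ee^{24\bar a\xi}\le\mathbb Ee^{\xi\sqrt{k/\ell}}\le e^{9/8}<4,\qquad \mathbb E\xi\le2\sqrt{\ell/k}.\tag{A1}$$
On the event $\mathcal E=\{\hat p\ge1/8\}$, the variable $x=\log(p/\hat p)$ satisfies $|x|\le8\xi$.

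*The deletion identity.* Fix $t$ and $a$, and condition on the first $k+a$ points having exactly $j+a$ marks $B_{t,i}=1$. After deletion and shuffling, the remaining points have the law of $Z_1,\dots,Z_k$ given $k\hat p_t=j$. Also,
$$\mathbb P[\mathrm{Bin}(k+a,p_t)=j+a]\prod_{i=1}^a\frac{j+i}{k+i}=p_t^a\,\mathbb P[\mathrm{Bin}(k,p_t)=j].$$
Summing over $j\ge k/8$ and over $t$ gives
$$\mathbb EV_a=\mathbb E[\hat p\,e^{ax}\mathbf 1_{\mathcal E}].\tag{A2}$$
This also holds for $a=0$.

*Bias.* The numbers $\lambda_0,\dots,\lambda_L$ are the Lagrange weights for interpolating at $1$ from the nodes $si^2$, and they sum to one. By (A2),
$$\mathbb E[\hat\mu-Pf_{\hat t}]=2\,\mathbb E\Big[\hat p\Big(\sum_{i=0}^L\lambda_ie^{si^2x}-e^x\Big)\mathbf 1_{\mathcal E}\Big]+2\,\mathbb E[(\hat p-p)\mathbf 1_{\mathcal E^c}].$$
With $y=\bar a|x|$, the interpolation error is at most $e^yy^{L+1}/(L+1)!\le2^{-L-1}e^{3y}$. By (A1), the first term is therefore at most $4\cdot2^{-L}$ in absolute value.

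Since $s\ge1$ implies $k\ge576\ell L^4$, Hoeffding's inequality gives $\mathbb P[\mathcal E^c]\le Te^{-k/32}\le2^{-L}$. The total bias is at most $6\cdot2^{-L}\le\epsilon$.

*Absolute error.* For $i\ge1$,
$$|\lambda_i|\le\frac1{si^2}\prod_{1\le l\le L,\,l\ne i}\frac{l^2}{|l^2-i^2|}=\frac1{si^2}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{si^2}.$$
Each $V_a$ is nonnegative, with mean at most $4$ by (A1) and (A2), and $V_0\le1$. Hence $\mathbb E|\hat\mu-Pf_{\hat t}|\le2\,\mathbb E\xi+40/s$, which gives the claim. ∎

### A2 Proof of Theorem 2

Call $h=(h_j)_{j\ge1}$ a *tower* with finite index set $I$ if each $h_j:\mathcal Z^j\to\mathbb R^I$ is absolutely summable and permutation symmetric, and
$$h_j(D)=\sum_zh_{j+1}(D,z).$$
The basic example is $P^\otimes=(P^{\otimes j})_j$. Define $\|h\|_j=\sum_{D\in\mathcal Z^j}\|h_j(D)\|_\infty$. By the triangle inequality, this is nondecreasing in $j$.

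For $D=(z_1,\dots,z_j)$, write $\bar f(D)=j^{-1}\sum_if(z_i)$ and define
$$(\partial_fh)_j(D)=j\sum_z\big(f(z)-\bar f(D)\big)h_{j+1}(D,z).$$
This is again a tower. Indeed,
$$\sum_{z'}(\partial_fh)_{j+1}(D,z')=\sum_{z',z}\big((j+1)f(z)-j\bar f(D)-f(z')\big)h_{j+2}(D,z',z).$$
By symmetry $f(z')$ may be replaced with $f(z)$, which gives $(\partial_fh)_j(D)$. Let $\partial h=(\partial_fh)_{f\in\mathcal F}$, a tower with index set $I\times\mathcal F$. Note that
$$(\partial_fP^\otimes)_j(D)=j\,\big(Pf-\bar f(D)\big)P^{\otimes j}(D).\tag{A3}$$

The plan is to bound $\partial h$ in terms of $h$ and $\partial^2h$, iterate this bound, and dualize.

**Lemma A1.** *Let $p\ge2$ be even, $d\ge2$, $N(v)=\|v\|_p$ and $Q_i(v)=v_i^p/N(v)^{p-1}$, with $Q_i(0)=0$. For every $b\in[-1,1]^d$, the function*
$$\Psi_b=N+\frac1{2p}\sum_ib_iQ_i$$
*is convex and nonnegative on $\mathbb R^d$.*

*Proof.* Nonnegativity follows from $\sum_iQ_i=N$. The function is continuous and 1-homogeneous, so it suffices to check its Hessian where $N(v)=1$. The Hessian annihilates $v$, so we need only consider directions $e$ with $\langle\nabla N(v),e\rangle=0$.

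Along such a direction, $N'=0$ and $N''=(p-1)\sum_iv_i^{p-2}e_i^2$. Put $H=\sum_ib_iv_i^p$. Then $|H|\le1$ and $|H''|\le pN''$. Therefore
$$\big|(HN^{1-p})''\big|=\big|H''-(p-1)HN''\big|\le2pN'',$$
and $\Psi_b''\ge0$. ∎

**Lemma A2 (interpolation).** *Let $h$ be a tower with index set $I$, and let $p$ be even with $p\ge\log_2(2|I||\mathcal F|)$. If $s\ge1$, $j+s\le n$ and $K\ge16n/s$, then*
$$\|\partial h\|_j\le10pK\,\|h\|_{j+s}+\frac4K\|\partial^2h\|_{j+s}+\frac14\|\partial h\|_{j+s}.$$

*Proof.* Define a tower $v$ with $d=2|I||\mathcal F|$ coordinates by
$$v_{\iota f\pm}=\partial_fh_\iota\pm Kh_\iota.$$
Let $\mathcal N_j=\sum_DN(v_j(D))$, which is nondecreasing in $j$.

For $D\in\mathcal Z^j$ and $z\in\mathcal Z$, set $b_{\iota f\pm}(D,z)=\pm(f(z)-\bar f(D))\in[-1,1]$. The function $f(z)-\bar f(D)$ sums to zero against every summable symmetric function of $(D,z)$. Since $\Psi_b$ is affine in $b$,
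$$\mathcal N_{j+1}=\sum_{D,z}\Psi_{b(D,z)}\big(v_{j+1}(D,z)\big).$$

Convexity and homogeneity give $\Psi_b(v')\ge\langle\nabla\Psi_b(v),v'\rangle$ for $v\ne0$. Apply this with $v=v_j(D)$ and $v'=v_{j+1}(D,z)$. If $v_j(D)=0$, use $\Psi_b\ge0$ instead. Summing over $z$ and then $D$ yields
$$\mathcal N_{j+1}-\mathcal N_j\ge\frac1{2j}\sum_D\Xi(D),\qquad \Xi=\frac1p\sum_{\iota,f,\pm}\pm\big\langle\nabla Q_{\iota f\pm}(v),\partial_fv\big\rangle.\tag{A4}$$
Here everything in $\Xi$ is evaluated at level $j$ and sample $D$, and $\Xi=0$ if $v=0$.

We now bound $\Xi$ from below at a fixed $D$. Let $X$, $Y$ and $Y'$ be the sup norms of $h$, $\partial h$ and $\partial^2h$ there. Suppose $v\ne0$, and write $N=N(v)$, $\theta_i=(v_i/N)^{p-1}$ and $w_i=(v_i/N)^p$. Then
$$\sum_iw_i=1,\qquad\langle\theta,v\rangle=N\ge Y,\qquad\|\theta\|_1\le d^{1/p}\le2.$$
Since $\langle\nabla Q_i,e\rangle=p\theta_ie_i-(p-1)w_i\langle\theta,e\rangle$,
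$$\Xi=K\sum_{\iota,f,\pm}\theta_{\iota f\pm}\,\partial_fh_\iota+\sum_{\iota,f,\pm}\pm\theta_{\iota f\pm}\,\partial_f\partial_fh_\iota-\frac{p-1}p\sum_{\iota,f}(w_{\iota f+}-w_{\iota f-})\langle\theta,\partial_fv\rangle.$$

The first term is at least $K(N-2KX)$, because $|\partial_fh_\iota-v_{\iota f\pm}|\le KX$. The second is at least $-2Y'$. For the third, we have $|\langle\theta,\partial_fv\rangle|\le2(Y'+KY)$. The mean value theorem and $\sum_iw_i=1$ give
$$\sum_{\iota,f}|w_{\iota f+}-w_{\iota f-}|\le\min\{1,\ 4pKX/N\}.$$
So the third term is at most $2Y'+8pK^2X$ in absolute value. Altogether,
$$\Xi\ge KY-9pK^2X-4Y'.$$
This also holds when $v=0$, since then $X=Y=0$.

Substituting in (A4),
$$K\|\partial h\|_j\le9pK^2\|h\|_j+4\|\partial^2h\|_j+2n(\mathcal N_{j+1}-\mathcal N_j).$$
Sum this over the $s$ levels $j,\dots,j+s-1$. Use monotonicity of the norms and the bound $\mathcal N_{j+s}\le2\|\partial h\|_{j+s}+2K\|h\|_{j+s}$. Dividing by $Ks$ and using $4n/s\le K/4$ completes the proof. ∎

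**Lemma A3.** *If $\ell\ge\max\{1,\log(2|\mathcal F|)\}$, then $\|\partial^rP^\otimes\|_n\le3(2r\ell\sqrt n)^r$ for all $P$ and $r\ge1$.*

*Proof.* Fix $f_1,\dots,f_r\in\mathcal F$. For $u\in\mathbb R^r$, let $W_u=\sum_iu_i(f_i-Pf_i)$ and $P_u=Pe^{W_u}/P(e^{W_u})$, the exponential tilt of $P$.

By (A3), $\partial_{f_i}P_u^\otimes=-\frac\partial{\partial u_i}P_u^\otimes$. The operators $\partial_f$ are linear and do not depend on $u$. Thus, up to sign, $(\partial_{f_1}\cdots\partial_{f_r}P^\otimes)_n$ is $P^{\otimes n}$ times the derivative $\partial^r/\partial u_1\cdots\partial u_r$ at zero of
$$\exp\Big(\sum_{i\le n}W_u(z_i)\Big)\Big/P(e^{W_u})^n.$$

Consider complex $u$ with $|u_i|\le\rho=(2r\ell\sqrt n)^{-1}$. Then $|W_u|\le1/(2\sqrt n)$ and $PW_u=0$, so $|P(e^{W_u})-1|\le1/(4n)$. The denominator therefore has modulus at least $3/4$. The numerator has modulus at most $e^{r\rho\xi}$, where $\xi=n\max_{f\in\mathcal F}|(\hat P_n-P)f|$.

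Cauchy's estimate bounds the derivative by $\frac43\rho^{-r}e^{r\rho\xi}$, simultaneously for all $f_1,\dots,f_r$. Finally, Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{r\rho\xi}\le(2|\mathcal F|e^{1/8})^{1/(2\ell)}\le2$. ∎

**Proof of Theorem 2.** Let $\ell=\log(|\mathcal F|/\epsilon)>2$, and set
$$\Lambda=4000\ell^2,\qquad R=3+\left\lceil\sqrt{\frac{2\log(1/\epsilon)}{\log\Lambda}}\right\rceil,\qquad L=\lceil4\log(6\Lambda/\epsilon)\rceil.$$
Then $R\le3\ell$ and $L\le C\ell$. If $m<L$, take $\hat b=\hat f(Z_{k+1})-\hat P_k\hat f$, which is unbiased and bounded by $1\le L/m$. Otherwise let $s=\lfloor m/L\rfloor\ge m/(2L)$.

Let $p$ be the smallest even integer at least $\log_2(2|\mathcal F|^R)$. Then $p\le6\ell^2$, so $640p\le\Lambda$. Define
$$\Gamma=8\ell^2\sqrt n,\qquad\kappa=16\Gamma+32nL/m,\qquad K_r=\kappa\Lambda^{R-r}\quad(1\le r\le R).$$

*Step 1: iterating the interpolation inequality.* Let $h=\sum_i\nu_iP_i^\otimes$ be a finite signed combination with $\sum_i|\nu_i|\le1$, and put $A_r(j)=\|\partial^rh\|_j$. Define weights $\pi_1=1$ and $\pi_{r+1}=16\pi_r/K_r$. They satisfy
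$$\frac{4\pi_r}{K_r}=\frac{\pi_{r+1}}4,\qquad 10pK_r\pi_r=\frac{160p}\Lambda\pi_{r-1}\le\frac{\pi_{r-1}}4\quad(r\ge2).$$
Let $B(j)=\max_{1\le r\le R}\pi_rA_r(j)$. Apply Lemma A2 to $\partial^{r-1}h$ with $K=K_r$, for each $r\le R$. Whenever $j+s\le n$, this gives
$$B(j)\le\tfrac34B(j+s)+10pK_1A_0(n)+\tfrac14\pi_{R+1}A_{R+1}(n).$$
Iterating $L$ times from $j=k$,
$$A_1(k)\le(3/4)^LB(n)+40pK_1A_0(n)+\pi_{R+1}A_{R+1}(n).$$

By Lemma A3, $A_r(n)\le3\Gamma^r$ for $1\le r\le R+1$. Since $16\Gamma/K_r\le\Lambda^{-(R-r)}$,
$$B(n)\le3\Gamma,\qquad\pi_{R+1}A_{R+1}(n)\le3\Gamma\Lambda^{-R(R-1)/2}.$$
Our choices ensure that $\Gamma/k\le\Lambda$, $(3/4)^L\le\epsilon/(6\Lambda)$ and $\Lambda^{-R(R-1)/2}\le\epsilon\Lambda^{-3}$. Hence
$$A_1(k)/k\le\sigma A_0(n)+\epsilon,\qquad\text{where }\sigma=40pK_1/k.\tag{A5}$$
Because $n\le2k$, we have $\sigma\le C\Lambda^{R+1}(1/m+1/\sqrt k)$. This is at most the bound in the theorem.

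*Step 2: duality.* Let $\beta(P)=\mathbb E_P[(P-\hat P_k)\hat f]$. By (A3),
$$\beta(P)=\frac1k\sum_{D,f}a_f(D)(\partial_fP^\otimes)_k(D).$$
Using $\sum_f|a_f|\le1$, (A5) and homogeneity, every finitely supported $\nu$ satisfies
$$\Big|\sum_P\nu_P\beta(P)\Big|\le\sigma\Big\|\sum_P\nu_PP^{\otimes n}\Big\|_1+\epsilon\|\nu\|_1.$$

Let $\mathcal M$ be the set of all distributions on $\mathcal Z$. Equip $\ell_1(\mathcal Z^n)\oplus\ell_1(\mathcal M)$ with the norm $\sigma\|\cdot\|_1+\epsilon\|\cdot\|_1$. The last display says that the linear functional
$$\Big(\sum_P\nu_PP^{\otimes n},\ \nu\Big)\mapsto\sum_P\nu_P\beta(P)$$
has norm at most one on its domain.

By the Hahn–Banach theorem, it extends to the whole space with the same bound. The extension is represented by functions $\hat b$ on $\mathcal Z^n$ and $e$ on $\mathcal M$, with $|\hat b|\le\sigma$ and $|e|\le\epsilon$. Taking $\nu$ to be a unit mass at $P$ gives $\beta(P)=\mathbb E_P\hat b+e(P)$. ∎

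### A3 Proof of Theorem 3

When $s\ge1$, we have $1/s\le4J/m$ and $\log(8|\mathcal F|/\epsilon)\le C\log(T/\epsilon)$. So $\delta$ is at most $G(T,\epsilon)(1/m+1/\sqrt k)$, after enlarging the constant. If the algorithm stops at Step 3, the marginal coverage is exactly $1-\alpha$, and the claimed deviation bound exceeds $1$ for a large enough constant. Assume it does not stop there.

Condition on the last $m_0$ points, and note that $k_J\le n-m_0$. Replace each remaining observation with the summary $(\chi(Z),(f_{t,l}(Z))_{t,l})$. These summaries are i.i.d. in a fixed countable set, and each $f_{t,l}$ is a coordinate function. Steps 4–6 use only the summaries. Theorem 2 is applied on this space, so the resulting statistics do not depend on the conditioning.

*The algorithm is well defined.* Let $\gamma=\hat P_kg\ge2\delta$. Since $g\ge0$ and $k_j\le2k$, we have $\hat P_{k_j}g\ge\gamma/2$.

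We claim that the coefficients of $\phi_j$ have $\ell_1$ norm at most $2^{-j}$. For $j=0$ this holds because $\phi_0$ is a convex combination. If it holds for $j$, then $|\hat b_j|\le2^{-j}\sigma$, and so $|\omega_{j+1}|\le2^{1-j}\sigma/\gamma$. The norm for $\phi_{j+1}$ is then $2|\omega_{j+1}|\le2^{-j-1}$, proving the claim.

It follows that $\sum_{j\ge1}|\omega_j|\le4\sigma/\gamma=\delta/\gamma$. Since $\omega_0\in[\delta/\gamma,1-\delta/\gamma]$, we have $\omega\in[0,1]$.

*Marginal coverage.* The coverage is $\mathbb E[P(f^-+\omega g)]=\sum_{j=0}^J\mathbb E[P\phi_j]$. Put $\beta_j=\mathbb E[(P-\hat P_{k_j})\phi_j]$. By construction, $\hat P_k\phi_0=\tau$ and $\hat P_{k_{j+1}}\phi_{j+1}=-\hat b_j$. The coverage therefore equals
$$\tau+\sum_{j<J}(\beta_j-\mathbb E\hat b_j)+\beta_J.$$
Its distance from $\tau$ is at most $\sum_j2^{-j}\epsilon/8+2^{-J}\le\epsilon/2$. Averaging over the last $m_0$ points proves the first claim.

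*Realized coverage.* Each spacing $P(f_{t,l+1}-f_{t,l})$ has the $\mathrm{Beta}(1,m_0)$ distribution. By Hoeffding's inequality and union bounds, with probability at least $1-\epsilon$,
$$\max_{t,l}P(f_{t,l+1}-f_{t,l})\le\frac{\log(2|\mathcal F|/\epsilon)}{m_0},\qquad\max_{f\in\mathcal F}|(P-\hat P_k)f|\le\sqrt{\frac{\log(4|\mathcal F|/\epsilon)}{2k}}.$$
Call the sum of these two bounds $\Delta$. The extremal choices of $l^\pm$ give
$$\tau-\delta-\Delta\le Pf^-\le Pf^+\le\tau+\delta+\Delta.$$
Since $\hat c\in\{Pf^-,Pf^+\}$ and $\epsilon\le1/n$, the second claim follows. ∎

### A4 Proof of Theorem 4

Constants in this proof depend only on $\alpha$. Put $u=m+1$, $\gamma=\min\{\alpha,1-\alpha\}/3$ and $p_\pm=1/2\pm3/\sqrt k$.

Each observation contains $B\sim\mathrm{Bernoulli}(p)$, where $p\in\{p_-,p_+\}$, and an independent $V\sim\mathrm{Unif}[0,1]$. The candidates are $t\in\{0,1\}$, with
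$$S_t=V-t\gamma B,\qquad f_t=t\gamma B.$$
Write $N_j=\sum_{i\le j}B_i$ and $\hat p=N_k/k$.

In both problems, the error has the form
$$\mathrm{err}=\xi+\eta\,(p-\hat p),\qquad0\le\eta\le\gamma,\qquad|\eta-\gamma\hat t|\le|\xi|,\tag{A6}$$
where the statistics $\xi$ and $\eta$ do not involve $p$. For estimation, take $\xi=\gamma\hat t\hat p-\hat\mu$ and $\eta=\gamma\hat t$. For calibration, $\hat c$ is affine in $p$, with slope $\gamma\hat t$ unless $\hat t=1$ and $\hat q\notin[0,1-\gamma]$. In that exceptional case, the coverage error is at least $\gamma$ in absolute value for every $p\in[0,1]$, so $|\xi|\ge\gamma$.

*The term $1/\sqrt k$.* Take the constant rule $\hat t=1$. On every sample, the absolute errors under $p_+$ and $p_-$ sum to at least $6\gamma/\sqrt k$. The two sample laws have bounded Kullback–Leibler divergence, because $n\le2k$. Le Cam's two-point argument gives a lower bound $c/\sqrt k$. It remains to treat $u\le c_0\sqrt k$, for a small constant $c_0$.

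*Construction.* Let $W=\lfloor\sqrt k/(3u)\rfloor$. For $0\le w<W$, put $j_w=\lceil k/2\rceil+3uw$ and
$$E_w=\{j_w\le N_k\le j_w+m\},\qquad E_w'=\{j_w\le N_n\le j_w+2m\}.$$
Then $E_w\subseteq E_w'$, and the events $E_w'$ are disjoint. On each $E_w'$,
$$1/\sqrt k\le\pm(p_\pm-\hat p)\le5/\sqrt k.\tag{A7}$$

Take a finite field $\mathbb F$ with more than $k^2$ elements. Independently for each $w$, draw a uniform bit $s_w$. Then draw polynomials $Q_{w,1}$ and $Q_{w,0}$, of degrees less than $j_w$ and $k-j_w-m$ respectively, uniformly subject to
$$Q_{w,1}(0)+Q_{w,0}(0)=s_w.$$
Each observation also contains an independent uniform $U\in\mathbb F\setminus\{0\}$ and the values $(Q_{w,B}(U))_w$. The family $\mathcal P$ is indexed by $p$ and the polynomials. Write $\mathbb E_\pm$ for expectation under $p_\pm$, including the random polynomials.

Let $F$ be the event that $U_1,\dots,U_k$ are distinct, so that $\mathbb P[F]\ge1/2$. On $F\cap E_w$, the first $k$ observations determine both polynomials of index $w$. The rule then selects $\hat t=s_w$. In all other cases it selects $0$.

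If $E_w'$ fails, one of the two polynomials is observed at fewer points than it has coefficients, even in the full sample. Those values are independent of its constant term. Conditional on any $B_1,\dots,B_n$ outside $E_w'$, the full sample is therefore independent of $s_w$.

*The cost of small bias.* Suppose the bias is at most $\epsilon$ throughout $\mathcal P$, and put $\zeta_w=2s_w-1$. The independence just shown gives
$$\big|\mathbb E_\pm[\zeta_w\,\mathrm{err}\,\mathbf 1_{E_w'}]\big|=\big|\mathbb E_\pm[\zeta_w\,\mathrm{err}]\big|\le\epsilon.$$
On $E_w'$ we have $\hat t=s_w\mathbf 1_{F\cap E_w}$. Stirling's formula gives $\mathbb P_\pm[E_w]\ge cu/\sqrt k$. By (A7), there is then a constant $c_1>0$ with
$$\pm\mathbb E_\pm[\zeta_w\gamma\hat t\,(p_\pm-\hat p)\mathbf 1_{E_w'}]\ge c_1u/k.$$

Define $I_\pm=\mathbb E_\pm[\zeta_w\xi\mathbf 1_{E_w'}]$ and $H_\pm=\mathbb E_\pm[|\xi|\mathbf 1_{E_w'}]$. If $\epsilon\le c_1u/(2k)$, the last two displays, (A6) and (A7) imply
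$$\mp I_\pm\ge\frac{c_1u}{2k}-\frac{5H_\pm}{\sqrt k}.\tag{A8}$$

The likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ is $(p_+/p_-)^{2N_n-n}$. On $E_w'$, it equals $\vartheta_w(1+O(u/\sqrt k))$ for a deterministic $\vartheta_w\in[1/C,C]$. Hence
$$H_+\le CH_-,\qquad|\vartheta_wI_--I_+|\le\frac{Cu}{\sqrt k}H_-.$$
Combining this with (A8) gives $c_1u/(2k)\le CuH_-/\sqrt k$. Thus $H_-\ge c_2/\sqrt k$ for every $w$.

Summing over the $W\ge\sqrt k/(6u)$ disjoint events yields $\mathbb E_-|\xi|\ge c_2/(6u)$. Finally, by (A6),
$$\mathbb E_-|\mathrm{err}|\ge\frac{c_2}{6u}-\frac1{2\sqrt k}\ge\frac{c_2}{12u}$$
when $c_0$ is small enough. Some member of $\mathcal P$ attains at least this average, which completes the proof. ∎
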